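# Randomization with a Learned Balancing Score: A Short Proof by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial can use pilot data to learn a scalar score and then balance that score with a biased coin. Zhang, Ma and Xin (2026) proved that the resulting difference-in-means estimator is asymptotically normal even if the learner is inconsistent, and that it attains the oracle variance if the learner is consistent. We give a short proof under the same assumptions. The absolute imbalance of the score is exactly a reflected random walk, and a few lines bound its mean uniformly in the sample size. This bound yields a law of large numbers within arms, from which both the normal limit and the consistency of the variance estimator follow. The oracle results become corollaries. No Markov chain theory, higher-moment drift estimate or conditional variance calculation is needed.

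*Keywords:* Biased coin; covariate-adaptive randomization; learned score; reflected random walk; robust inference.

## 1 Introduction

Covariate-adaptive randomization uses the baseline data of each arriving unit to keep the treatment arms comparable. Ma et al. (2024) analyzed a version of the biased coin of Efron (1971) that balances prespecified covariate features. They identified one scalar function whose balance makes the difference in means efficient. Zhang, Ma and Xin (2026), hereafter ZMX, learn this function from a first stage and balance the learned score in a second stage.

The central result of ZMX is their Theorem 4.4, a normal limit with an explicit variance. It requires no convergence of the learned score and no relation between the two sample sizes. Its proof is long, and their oracle limit has a separate proof. We reprove Theorem 4.4 and obtain the other four theorems of their Section 4 from the same argument. There are three simplifications.

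1) For balance, we factor each assignment into a predictable sign and an i.i.d. sign. The absolute imbalance then follows the recursion $L_i=|L_{i-1}-U_i|$ with i.i.d. $U_i$. Squaring the recursion and restarting it at zero give $EL_n\le EU_1^2/EU_1$. This replaces Lemma C.5 of ZMX, with its Taylor expansion of the $\gamma$th power, two interpolations, last-index argument and case distinction. It also gives $O_p(1)$ in place of $o_p(\sqrt n)$.

2) For the normal limit, we work with the realized sum of squares of the martingale. This is a sum of two arm averages, the same ones that the variance estimator approximates. The predictable variance, its imbalance-dependent correction, and the second martingale used to remove that correction are no longer needed. Nor do outcome residuals need separate probabilistic treatment.

3) For the learned score, we argue with deterministic scores and integrate over the first stage at the end. The oracle limit then follows from one norm inequality, without a conditional Lindeberg–Feller theorem.

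Three lines of earlier work bear on the proof. First, we retain from ZMX the coefficient $d$ below, the martingale it defines, and the residual form of the variance. For a fixed scalar feature, Zhao and Hu (2026) had obtained an explicit variance by solving a Poisson equation.

Second, bounded imbalance is known for fixed features. Zhang (2026, Theorems 2.1 and 2.5) proves it in any fixed dimension, assuming either an irreducibility condition or more than two moments. The truncation in our Lemma A.3 is as in Corollary 2.4 of that paper. With more than two moments one could also invoke the negative-drift theorem of Pemantle and Rosenthal (1999), which rests on a last-exit decomposition and Burkholder's inequality. We use none of these results.

Third, our tools are classical. For reflected walks and their non-expansion property, see Feller (1971) and Peigné and Woess (2006). Squaring a recursion to bound its mean is the device of Kingman (1962), and we claim no priority for Lemma A.1 as a fact about random walks. The product argument for the normal limit is that of McLeish (1974), and we give it in full.

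Sections 2 and 3 give the notation, the design and the reflection identity. Section 4 states the theorems, numbered as in ZMX, and Section 5 concludes. The appendices contain the proofs.

## 2 Preliminaries

A unit is a vector $W=(X,Y(0),Y(1))$ of covariates and potential outcomes, with law $Q$. Units in both stages are i.i.d. Unit $i$ receives $T_i\in\{0,1\}$ and reveals $Y_i=Y_i(T_i)$. The estimand is $\tau=EY(1)-EY(0)$.

For a function $h$ of a unit, write $Qh=\int h\,dQ$ and $\|h\|_r=(Q|h|^r)^{1/r}$. If $h$ depends on first stage data, those data are held fixed in the integral. For $a=0,1$, put
$$
\mu_a(X)=E\{Y(a)\mid X\},\quad A_a=Y(a)-EY(a),\quad m_a=\mu_a-EY(a),\quad \varepsilon_a=A_a-m_a .
$$
The ideal score and the oracle variance are
$$
m=\frac{m_0+m_1}{2},\qquad V^*=2\|\varepsilon_0\|_2^2+2\|\varepsilon_1\|_2^2+\|m_1-m_0\|_2^2 .
$$
For a square-integrable score $f=f(X)$, define
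$$
d(f)=\frac{Q(m\operatorname{sgn}f)}{\|f\|_1},\qquad V(f)=V^*+4\|m-d(f)f\|_2^2,\qquad R_a=A_a-d(f)f .
$$
Throughout, $\operatorname{sgn}0=0$, and a ratio with zero denominator is set to zero.

Each $\varepsilon_a$ is orthogonal to the square-integrable functions of $X$. The definition of $d(f)$ and the parallelogram law therefore give, respectively,
$$
Q\{(R_0+R_1)\operatorname{sgn}f\}=0,\qquad V(f)=2Q(R_0^2+R_1^2). \tag{2.1}
$$

## 3 Two-stage Randomization Framework

The first stage assigns $n_0$ units by independent fair coins. Its data $\mathcal D$ provide arm means $\bar Y_a^{(1)}$ and estimates $\hat\mu_a$ of $\mu_a$. The learned score is
$$
\hat m=\frac12\sum_{a=0}^1\bigl(\hat\mu_a-\bar Y_a^{(1)}\bigr).
$$

For the second stage units $W_1,\dots,W_n$, write
$$
s_i=2T_i-1,\qquad \Delta_k(h)=\sum_{i=1}^k s_ih(W_i).
$$
The biased coin with score $f$ chooses the arm that makes $|\Delta_i(f)|$ smaller with a fixed probability $\rho\in(1/2,1)$, and breaks ties fairly. With $\kappa=2\rho-1$, the rule is
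$$
E(s_i\mid \mathcal D,W_1,\dots,W_i,s_1,\dots,s_{i-1})=-\kappa\operatorname{sgn}\Delta_{i-1}(f)\,\operatorname{sgn}f(X_i). \tag{3.1}
$$
The design takes $f=\hat m$. The estimator is $\hat\tau=\bar Y_1-\bar Y_0$, where $\bar Y_a$ is the mean outcome of the $N_a$ second stage units in arm $a$.

Given $\mathcal D$, the score is deterministic. For a deterministic $f$, we realize the rule as follows.

(a) Draw i.i.d. pairs $(W_i,\xi_i)$, $i\ge1$, with $\xi_i\in\{-1,1\}$ and $E(\xi_i\mid W_i)=\kappa\operatorname{sgn}f(X_i)$. Independently, draw i.i.d. fair signs $\eta_i$.

(b) Let $\sigma_i=-\operatorname{sgn}\Delta_{i-1}(f)$ if $\Delta_{i-1}(f)\neq0$, and $\sigma_i=\eta_i$ otherwise.

(c) Assign $s_i=\sigma_i\xi_i$.

Given $W_i$ and all variables with index below $i$, the signs $\sigma_i$ and $\xi_i$ are independent, with means $-\operatorname{sgn}\Delta_{i-1}(f)$ and $\kappa\operatorname{sgn}f(X_i)$. Hence (3.1) holds, and $(W_i,T_i)_{i\le n}$ has the required law.

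The construction has two consequences. Since $\Delta_{i-1}(f)=-\sigma_i|\Delta_{i-1}(f)|$, we have the reflection identity
$$
|\Delta_i(f)|=\bigl|\,|\Delta_{i-1}(f)|-\xi_if(X_i)\,\bigr|. \tag{3.2}
$$
Next, let $\mathcal G_i$ be generated by $(W_j,\xi_j)_{j\le i}$ and all the $\eta_j$. Then $\sigma_i$ is $\mathcal G_{i-1}$-measurable and $(W_i,\xi_i)$ is independent of $\mathcal G_{i-1}$. Thus, for any integrable $h$, which may depend on the potential outcomes,
$$
E\{s_ih(W_i)\mid\mathcal G_{i-1}\}=\kappa\,\sigma_i\,Q(h\operatorname{sgn}f). \tag{3.3}
$$

## 4 Theoretical Properties

All limits in this section are along an arbitrary deterministic sequence with $n_0,n\to\infty$. The assumptions are those of ZMX, with $a$ ranging over $\{0,1\}$.

**Assumption 1.** $EY(a)^2<\infty$ and $\|\varepsilon_a\|_2>0$.

**Assumption 2.** $\hat\mu_a(x)$ is jointly measurable in $(\mathcal D,x)$, and $\|\hat\mu_a\|_\gamma=O_p(1)$ for some $\gamma>2$.

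**Assumption 3.** $\|\hat\mu_a-\mu_a\|_2=o_p(1)$.

**Assumption 4.** $\lim_{\delta\downarrow0}\limsup_{n_0\to\infty}P(\|\hat m\|_1\le\delta)=0$.

### 4.1 Properties with a Consistent Learner

**Theorem 4.1.** *Under Assumptions 1, 2 and 4, $\Delta_n(\hat m)=O_p(1)$, and in particular $\Delta_n(\hat m)=o_p(\sqrt n)$. If Assumption 3 is added, then $\Delta_n(m)=o_p(\sqrt n)$.*

**Theorem 4.2.** *Under Assumptions 1–4, $\sqrt n(\hat\tau-\tau)\xrightarrow{d}N(0,V^*)$.*

Let $v_n(h)$ be the sample variance of $h(X_1),\dots,h(X_n)$, with divisor $n$. The plug-in variance estimator is
$$
\hat V_n=\sum_{a=0}^1\frac2{N_a}\sum_{i:T_i=a}\{Y_i-\hat\mu_a(X_i)\}^2+v_n(\hat\mu_1-\hat\mu_0).
$$

**Theorem 4.3.** *Under Assumptions 1–4, $\hat V_n\xrightarrow{p}V^*$ and $\sqrt n(\hat\tau-\tau)/\hat V_n^{1/2}\xrightarrow{d}N(0,1)$. The corresponding Wald interval has asymptotically nominal coverage.*

### 4.2 Properties with a Possibly Inconsistent Learner

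The main theorem drops Assumption 3. Its variance $V(\hat m)$ is random and need not converge.

**Theorem 4.4.** *Under Assumptions 1, 2 and 4, $\hat\tau\xrightarrow{p}\tau$ and*
$$
\frac{\sqrt n(\hat\tau-\tau)}{\sqrt{V(\hat m)}}\xrightarrow{d}N(0,1),\qquad V(\hat m)=V^*+4\|m-d(\hat m)\hat m\|_2^2 .
$$

For a second stage run with score $f$, define
$$
\hat d=\frac{\sum_{a}(2N_a)^{-1}\sum_{i:T_i=a}(Y_i-\bar Y_a)\operatorname{sgn}f(X_i)}{n^{-1}\sum_{i=1}^n|f(X_i)|},\qquad
\hat V=\sum_{a=0}^1\frac2{N_a}\sum_{i:T_i=a}\{Y_i-\bar Y_a-\hat df(X_i)\}^2 .
$$

**Theorem 4.5.** *Under Assumptions 1, 2 and 4, with $f=\hat m$,*
$$
\hat d-d(\hat m)\xrightarrow{p}0,\qquad \hat V-V(\hat m)\xrightarrow{p}0,\qquad \sqrt n(\hat\tau-\tau)/\hat V^{1/2}\xrightarrow{d}N(0,1).
$$
*The corresponding Wald interval has asymptotically nominal coverage.*

*Remark 4.1.* As ZMX note, Theorems 4.4 and 4.5 also hold for fixed $n_0$, provided $\|\hat m\|_\gamma<\infty$ and $\|\hat m\|_1>0$ almost surely. Our proofs cover this case, because they use the first stage only through (A.5), which then holds automatically.

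## 5 Conclusion

The theory of the two-stage design follows from the identities (3.2) and (3.3). The first bounds the imbalance of the score. The second shows that any other imbalance is a martingale plus a multiple of that bounded quantity. The reflection identity relies on a scalar score and Efron's coin, which is the setting of ZMX, and we make no claim for vector features or other allocation functions. We have not revisited their pooled and multi-stage extensions.

## Appendix A. Auxiliary Lemmas with Proofs

For $B\ge1$, let
$$
\mathcal F_B=\{f:\ \|f\|_\gamma\le B,\ \|f\|_1\ge1/B\}.
$$
We write $C$ for constants depending only on $B$ and $\rho$.

### A.1 Lemmas A.1 and A.2

The first lemma bounds a reflected walk, and the second applies it to imbalances.

**Lemma A.1.** *Let $U_1,U_2,\dots$ be i.i.d. with $EU_1>0$ and $EU_1^2<\infty$. Put $L_0=0$ and $L_i=|L_{i-1}-U_i|$. Then $EL_n\le b:=EU_1^2/EU_1$ for all $n$.*

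*Proof.* Each $L_j\le\sum_{i\le j}|U_i|$ is square-integrable. Squaring the recursion gives $EL_{j+1}^2-EL_j^2=EU_1^2-2\,EU_1\,EL_j$. Summing, and using $EL_J^2\ge0$, we obtain
$$
\sum_{j=0}^{J-1}EL_j\le Jb/2\qquad\text{for every }J. \tag{A.1}
$$
Start a second walk from $0$ at time $j$, driven by the same $U_{j+1},U_{j+2},\dots$. The maps $x\mapsto|x-u|$ are 1-Lipschitz, so the two walks stay within $L_j$ of each other. After $n$ steps the second walk has the law of $L_n$. Hence
$$
EL_n\le EL_j+EL_{j+n}.
$$
Summing over $0\le j<J$ and applying (A.1) twice gives $J\,EL_n\le(2J+n)b/2$. Divide by $J$ and let $J\to\infty$. ∎

**Lemma A.2.** *Run the second stage with a deterministic $f\in\mathcal F_B$. For all $n\ge1$ and $h\in L_2(Q)$,*
$$
E|\Delta_n(f)|\le\frac{\|f\|_2^2}{\kappa\|f\|_1}\le C,\qquad E|\Delta_n(h)|\le C\sqrt n\,\|h\|_2 .
$$

*Proof.* By (3.2), the first bound is Lemma A.1 with $U_i=\xi_if(X_i)$.

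For the second, put $c=Q(h\operatorname{sgn}f)/\|f\|_1$, so that
$$
|c|\le B\|h\|_2,\qquad\|h-cf\|_2\le(1+B^2)\|h\|_2 . \tag{A.2}
$$
Since $Q\{(h-cf)\operatorname{sgn}f\}=0$, the summands of $\Delta_n(h-cf)$ are martingale differences by (3.3). Each has second moment $\|h-cf\|_2^2$. Therefore
$$
E|\Delta_n(h)|\le\sqrt n\,\|h-cf\|_2+|c|\,E|\Delta_n(f)|\le C\sqrt n\,\|h\|_2 .\qquad∎
$$

### A.2 Lemma A.3

The next lemma is the law of large numbers within arms. Put
$$
S_ah=\frac2n\sum_{i:T_i=a}h(W_i),\qquad Q_ah=\frac{S_ah}{S_a1}=\frac1{N_a}\sum_{i:T_i=a}h(W_i).
$$

**Lemma A.3.** *Run the second stage of size $n$ with a deterministic $f_n\in\mathcal F_B$. Then*
$$
E|S_ah-Qh|\le C\|h\|_2/\sqrt n . \tag{A.3}
$$
*If the functions $h_n$ are uniformly integrable under $Q$, then*
$$
S_ah_n=Qh_n+o_p(1),\qquad Q_ah_n=Qh_n+o_p(1). \tag{A.4}
$$

*Proof.* We have
$$
S_ah-Qh=\frac1n\sum_{i=1}^n\{h(W_i)-Qh\}+(2a-1)\frac{\Delta_n(h)}n,
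$$
so (A.3) follows from Lemma A.2. Truncating $h_n$ at level $K$ now gives
$$
E|S_ah_n-Qh_n|\le CK/\sqrt n+3Q\bigl(|h_n|\mathbf 1\{|h_n|>K\}\bigr).
$$
Let $n\to\infty$ and then $K\to\infty$ to get the first part of (A.4). The second follows because $S_a1\xrightarrow{p}1$ and $Qh_n$ is bounded. ∎

### A.3 Lemma A.4

The last lemma passes from deterministic scores to the learned score.

**Lemma A.4.** *Under Assumptions 1, 2 and 4,*
$$
\lim_{B\to\infty}\limsup_{n_0\to\infty}P(\hat m\notin\mathcal F_B)=0. \tag{A.5}
$$
*Let $Z_n(f)$ be a statistic of the second stage run with score $f$, such that $Z_n(\hat m)$ is measurable. Suppose there is one $Z$ such that $Z_n(f_n)\xrightarrow{d}Z$ for every $B$ and every deterministic sequence $f_n\in\mathcal F_B$. Then $Z_n(\hat m)\xrightarrow{d}Z$ as $n_0,n\to\infty$.*

*Proof.* The law of large numbers gives $\bar Y_a^{(1)}\xrightarrow{p}EY(a)$, so $\|\hat m\|_\gamma=O_p(1)$ by Assumption 2. With Assumption 4, this is (A.5).

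Fix a continuity point $x$ of the distribution function of $Z$, and put $q_n(f)=|P\{Z_n(f)\le x\}-P(Z\le x)|$. Choosing $f_n$ to nearly maximize $q_n$ shows that $\sup_{\mathcal F_B}q_n\to0$. Conditioning on $\mathcal D$ gives
$$
|P\{Z_n(\hat m)\le x\}-P(Z\le x)|\le\sup_{\mathcal F_B}q_n+P(\hat m\notin\mathcal F_B).
$$
Let $n_0,n\to\infty$ and then $B\to\infty$. ∎

The case $Z=0$ covers convergence in probability.

## Appendix B. Proofs for Section 4

By Lemma A.4, it suffices in B.1 and B.2 to treat a deterministic sequence $f=f_n\in\mathcal F_B$. Write $d=d(f)$ and $V=V(f)$. We have $|d|\le B\|m\|_1$ and $\|f\|_\gamma\le B$ with $\gamma>2$. Hence, as $n$ varies, the functions $f^2$ and $R_a^2\le2A_a^2+2d^2f^2$ are uniformly integrable. Also, $V$ is bounded on $\mathcal F_B$, and $V\ge V^*>0$.

### B.1 Proof of Theorem 4.4

*Step 1: Reduction to a martingale.* Define
$$
M_i=2s_iR_{T_i}(W_i)=(A_1-A_0)(W_i)+s_i(R_0+R_1)(W_i).
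$$
By $QA_a=0$, (2.1) and (3.3), we have $E(M_i\mid\mathcal G_{i-1})=0$.

By (A.3), $\sqrt n\,S_aA_a=O_p(1)$ and $S_a1\xrightarrow{p}1$. In particular, both arms are nonempty with probability tending to one, and then $\hat\tau-\tau=Q_1A_1-Q_0A_0$. Hence
$$
\sqrt n(\hat\tau-\tau)=\sqrt n(S_1A_1-S_0A_0)+o_p(1)=\frac1{\sqrt n}\sum_{i=1}^nM_i+\frac{2d\,\Delta_n(f)}{\sqrt n}+o_p(1).
$$
The term containing $\Delta_n(f)$ is $o_p(1)$ by Lemma A.2.

*Step 2: Size of the increments.* By (A.4) and (2.1),
$$
\frac1n\sum_{i=1}^nM_i^2=2S_0(R_0^2)+2S_1(R_1^2)=V+o_p(1).
$$
Moreover, $M_i^2\le H(W_i)$, where $H=4(R_0^2+R_1^2)$ is uniformly integrable and $QH=2V$. For every $\delta>0$, it follows that
$$
P\Bigl(\max_{i\le n}M_i^2>\delta n\Bigr)\le\delta^{-1}Q\bigl(H\mathbf 1\{H>\delta n\}\bigr)\to0 .
$$

*Step 3: Normal limit.* Fix $t\in\mathbb R$, and put
$$
x_j=\frac{tM_j}{\sqrt{nV}},\qquad\Pi=\prod_{j=1}^n(1+\mathrm ix_j).
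$$
Independence of the $W_j$ gives
$$
E|\Pi|^2\le E\prod_{j=1}^n\Bigl\{1+\frac{t^2H(W_j)}{nV}\Bigr\}=\Bigl(1+\frac{2t^2}n\Bigr)^n\le e^{2t^2},
$$
and successive conditioning gives $E\Pi=1$.

By Step 2, $\sum_jx_j^2\xrightarrow{p}t^2$ and $\max_j|x_j|\xrightarrow{p}0$, so $\sum_j|x_j|^3\xrightarrow{p}0$. The expansion $\log(1+\mathrm ix)=\mathrm ix+x^2/2+O(|x|^3)$ then shows that
$$
\Pi-e^{t^2/2}\exp\Bigl(\mathrm i\sum_jx_j\Bigr)\xrightarrow{p}0 .
$$
This difference is bounded in $L_2$, so its expectation also tends to zero. Thus $E\exp(\mathrm i\sum_jx_j)\to e^{-t^2/2}$, and Lévy's continuity theorem gives $\sum_jM_j/\sqrt{nV}\xrightarrow{d}N(0,1)$.

Step 1 and Lemma A.4 now give the stated limit. Consistency follows because $V(\hat m)=O_p(1)$ by (A.5). ∎

### B.2 Proof of Theorem 4.5

By (A.4), the numerator of $\hat d$ is
$$
\frac12\sum_{a=0}^1\bigl\{Q_a(A_a\operatorname{sgn}f)-(Q_aA_a)(Q_a\operatorname{sgn}f)\bigr\}=Q(m\operatorname{sgn}f)+o_p(1).
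$$
Its denominator is $(S_0|f|+S_1|f|)/2=\|f\|_1+o_p(1)$, where $\|f\|_1\ge1/B$. Hence $\hat d-d=o_p(1)$.

We have $\hat V=2\sum_aQ_a(\hat R_a^2)$, where $\hat R_a=R_a-Q_aA_a-(\hat d-d)f$. The triangle inequality in $L_2(Q_a)$ and (A.4) give
$$
\Bigl|\sqrt{Q_a(\hat R_a^2)}-\sqrt{Q_a(R_a^2)}\Bigr|\le|Q_aA_a|+|\hat d-d|\sqrt{Q_a(f^2)}=o_p(1).
$$
Since $Q_a(R_a^2)=Q(R_a^2)+o_p(1)=O_p(1)$, (2.1) yields $\hat V-V=o_p(1)$.

Lemma A.4 transfers both conclusions to $\hat m$. As $V(\hat m)\ge V^*>0$, the remaining claims follow from Theorem 4.4 and Slutsky's theorem. ∎

### B.3 Proofs of Theorems 4.1 and 4.2

On $\{\hat m\in\mathcal F_B\}$, Lemma A.2 gives
$$
E\{|\Delta_n(\hat m)|\mid\mathcal D\}\le C,\qquad E\{|\Delta_n(m)|\mid\mathcal D\}\le C+C\sqrt n\,\|m-\hat m\|_2 .
$$
Under Assumption 3, $\|m-\hat m\|_2=o_p(1)$, because $\bar Y_a^{(1)}\xrightarrow{p}EY(a)$. Theorem 4.1 follows from the conditional Markov inequality and (A.5).

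Next apply (A.2) to $h=m-f$, for which $h-cf=m-d(f)f$. On $\{\hat m\in\mathcal F_B\}$, this gives
$$
0\le V(\hat m)-V^*\le4(1+B^2)^2\|m-\hat m\|_2^2 .
$$
By (A.5), $V(\hat m)\xrightarrow{p}V^*$, so Theorem 4.2 follows from Theorem 4.4. ∎

### B.4 Proof of Theorem 4.3

Lemmas A.3 and A.4 give $N_a/n\xrightarrow{p}1/2$ and $Q_a(\varepsilon_a^2)\xrightarrow{p}\|\varepsilon_a\|_2^2$. The ordinary law of large numbers gives $v_n(\mu_1-\mu_0)\xrightarrow{p}\|m_1-m_0\|_2^2$. Thus $\hat V_n$ would be consistent with $\mu_a$ in place of $\hat\mu_a$.

Let
$$
e_a=\Bigl[\frac1n\sum_{i=1}^n\{\hat\mu_a(X_i)-\mu_a(X_i)\}^2\Bigr]^{1/2}.
$$
Then $E(e_a^2\mid\mathcal D)=\|\hat\mu_a-\mu_a\|_2^2=o_p(1)$, so $e_a=o_p(1)$. By the triangle inequality, restoring $\hat\mu_a$ changes $\{Q_a(\varepsilon_a^2)\}^{1/2}$ by at most $(n/N_a)^{1/2}e_a$, and $\{v_n(\mu_1-\mu_0)\}^{1/2}$ by at most $e_0+e_1$. Hence $\hat V_n\xrightarrow{p}V^*$. Theorem 4.2 and Slutsky's theorem complete the proof. ∎
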